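# On the Exact Relationship between Directed Graphical and Compositional Belief Function Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek, Kratochvíl, and Shenoy showed that a directed graphical belief function model can be written as a compositional model, and that the converse can fail. We sharpen both halves of this result for finite-valued variables. Given a graph and any sequence of sets covering its nodes, we determine when the models with that graph are recovered by composing their marginals. For f-composition, the condition is d-separation. For d-composition (with negative masses not admitted) and almost all models, it is d-separation together with a back-door condition. Conversely, we characterize the compositional models that are directed graphical models on the same variables. Recognizing them is NEXP-complete for either operator, even for chains of factors with at most three variables and bounded state spaces. We also characterize when the two operators yield the same model, provided the d-compositions are defined.

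**Keywords:** belief functions, conditionals, composition operators, d-separation, computational complexity

## 1. Introduction

In probability theory, one can pass freely between Bayesian networks and compositional models [5]. The Dempster-Shafer (D-S) theory has two composition operators, f-composition [10] and d-composition [8], and its directed graphical models are built from the conditionals of Cano, Delgado, and Moral [3]. Jiroušek, Kratochvíl, and Shenoy [7, Proposition 10] showed that such a model is the d-composition of its conditionals. They also assert that it is the d-composition of its family marginals, and they give an example against the converse. In this paper, we give necessary and sufficient conditions in both directions, and we determine the complexity of the converse.

In the forward direction, we allow arbitrary sequences of marginals. The d-composition of the family marginals turns out to need an extra hypothesis, which we identify exactly. Their f-composition needs none, and the same holds for the clique marginals of any junction tree. In the converse direction, we prove that deciding whether a compositional model is a directed graphical model, without additional variables, is complete for nondeterministic exponential time (NEXP). Thus, a question whose answer for probabilities is always "yes" provably has no polynomial-time algorithm for belief functions.

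It has long been known that conditionals need not exist. Kłopotek and Wierzchoń [12] asked when they do. They viewed conditionals as random mappings and observed that a related search problem requires backtracking. Kłopotek [11] avoids the difficulty by admitting negative masses, and states a d-separation theorem for the resulting networks. Sufficient conditions for the two operators to agree appear in [6], and a characterization for whole models is posed as an open problem in [7]. We solve it for the definitions used there.

The existence of one conditional is a marginal problem of the kind studied for local hidden variables [1]. Explicitly listed problems of this kind are NP-hard [16], and their connection with graph coloring is known [2]. Our reduction uses this connection. What is new is that a chain of factors of constant size encodes an exponentially large instance, whichever graph is proposed for the model.

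Section 2 fixes the notation. Sections 3 and 4 treat conditionals and the composition operators. Section 5 contains the forward result (Theorem 10), and Section 6 settles the complexity of the converse (Theorem 14).

## 2. Basics of D-S Belief Function Theory

Each variable has a finite state space with at least two states. For a set $u$ of variables, $\Omega_u$ is the product of their state spaces; $\Omega_\emptyset$ is a single point. Projection to $t\subseteq u$ is denoted by $\downarrow t$. The *join* of $\mathsf a\subseteq\Omega_u$ and $\mathsf b\subseteq\Omega_q$ is
$$\mathsf a\bowtie\mathsf b=\{z\in\Omega_{u\cup q}: z^{\downarrow u}\in\mathsf a,\ z^{\downarrow q}\in\mathsf b\}.$$

A *basic probability assignment* (BPA) $m$ for $u$ is the distribution of a random nonempty set $\mathbf S\subseteq\Omega_u$. Sets of positive mass are its *focal elements*. The marginal $m^{\downarrow t}$ is the distribution of $\mathbf S^{\downarrow t}$. Dempster's combination $m_1\oplus m_2$ is the distribution of the join of two independent random sets, conditioned on its being nonempty.

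The *commonality function* $Q_m(\mathsf a)=\sum_{\mathsf b\supseteq\mathsf a}m(\mathsf b)$, for $\mathsf a\ne\emptyset$, determines $m$. Combination multiplies commonality functions, up to normalization [18].

Marginals and commonalities extend linearly to any real function $e$ on nonempty sets. For nonempty $\mathsf T\subseteq\Omega_t$,
$$Q_{e^{\downarrow t}}(\mathsf T)=\sum_{\mathsf a:\,\mathsf a^{\downarrow t}=\mathsf T}(-1)^{|\mathsf a|-|\mathsf T|}Q_e(\mathsf a).\tag{1}$$
Indeed, for a unit mass on $\mathsf b$, the right side is a product over $y\in\mathsf T$. The factor for $y$ is the sum of $(-1)^{|E|-1}$ over the nonempty sets $E$ of points of $\mathsf b$ lying over $y$. It equals $1$ if there is such a point, and $0$ otherwise.

To define the *removal* $m\ominus m^{\downarrow t}$, take the unique real function $e$ with
$$Q_e(\mathsf a)=Q_m(\mathsf a)/Q_{m^{\downarrow t}}(\mathsf a^{\downarrow t}),\qquad 0/0=0,\tag{2}$$
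and divide it by its total mass. The removal is a BPA if this total is nonzero and the quotient is nonnegative.

## 3. Conditionals

Let $r$ and $t$ be disjoint. The *section* of $\mathsf b\subseteq\Omega_{r\cup t}$ at $y\in\Omega_t$ is $\mathsf b(y)=\{x\in\Omega_r:(y,x)\in\mathsf b\}$.

**Definition 1** *A conditional for $r$ given $t$ is a BPA for $r\cup t$ whose focal elements all project onto $\Omega_t$. A BPA $m$ for $r\cup t$ splits at $t$ if $m=m^{\downarrow t}\oplus c$ for some such conditional $c$.*

A conditional is thus a random mapping that assigns a nonempty section to each $y$. Suppose $\mathsf b$ is one of its focal elements and $\mathsf a\subseteq\Omega_u$, where $u\supseteq t$ and $u\cap r=\emptyset$. Then
$$(\mathsf a\bowtie\mathsf b)^{\downarrow u}=\mathsf a,\qquad(\mathsf a\bowtie\mathsf b)^{\downarrow r\cup t}=\mathsf a^{\downarrow t}\bowtie\mathsf b.\tag{3}$$
In particular, such a combination needs no normalization.

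For a focal element $\mathsf T$ of $m^{\downarrow t}$, let $m(\cdot\mid\mathsf T)$ be the distribution of $\mathbf S$ given $\mathbf S^{\downarrow t}=\mathsf T$.

**Proposition 2** *A conditional $c$ satisfies $m=m^{\downarrow t}\oplus c$ if and only if*
$$\sum_{\mathsf b:\ \mathsf a^{\downarrow t}\bowtie\mathsf b=\mathsf a}c(\mathsf b)=m(\mathsf a\mid\mathsf a^{\downarrow t})\quad\text{for every focal element }\mathsf a\text{ of }m.\tag{4}$$
*In that case:*

1. *The focal elements of $m$ are exactly the sets $\mathsf T\bowtie\mathsf b$ with $\mathsf T$ focal for $m^{\downarrow t}$ and $\mathsf b$ focal for $c$.*
2. *For each $y$, the distribution of $\mathbf S(y)$ given $\mathbf S^{\downarrow t}=\mathsf T$ is the same for all focal $\mathsf T\ni y$.*

**Proof** By (3), Equation (4) says that the BPA $m^{\downarrow t}\oplus c$ agrees with $m$ on the focal elements of $m$. These have total mass one, so this is equivalent to equality. If $\mathbf C$ has distribution $c$, then $\mathsf T\bowtie\mathbf C$ has distribution $m(\cdot\mid\mathsf T)$, and its section at $y\in\mathsf T$ is $\mathbf C(y)$. This gives both statements. ∎

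**Remark.** Suppose $m$ has $M$ focal elements with rational masses. Together with $\sum c(\mathsf b)=1$, system (4) has $M+1$ equations with coefficients $0$ and $1$. If it has a nonnegative solution, a basic feasible solution is a conditional with at most $M+1$ focal elements. Its masses have binary length polynomial in the size of $m$.

**Example 1** For two binary variables, assign mass $1/2$ to each of $\{00\}$ and $\{01,10\}$. Statement 2 fails at $y=0$, whichever variable plays the role of $t$. So this BPA splits in neither direction. By comparison, the BPA $m_2$ of [7, Example 1] excludes only one direction, since its marginal for $Z$ is vacuous.

Splitting does not guarantee that the removal is a BPA. The next assertion describes the difference.

**Proposition 3** *The removal $m\ominus m^{\downarrow t}$ is a BPA if and only if $m$ splits at $t$ and the inclusion-maximal focal elements $\mathsf T_1,\dots,\mathsf T_L$ of $m^{\downarrow t}$ are pairwise disjoint. It then equals $\nu\oplus c$, where $\nu$ is uniform on $\mathsf T_1,\dots,\mathsf T_L$ and $c$ is any conditional with $m=m^{\downarrow t}\oplus c$.*

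**Proof** Suppose $m=m^{\downarrow t}\oplus c$ and the $\mathsf T_i$ are disjoint. The ratio (2) equals $Q_c(\mathsf a)$ if $\mathsf a^{\downarrow t}$ lies in some $\mathsf T_i$, and $0$ otherwise. This is $L\,Q_\nu(\mathsf a^{\downarrow t})Q_c(\mathsf a)$, so the removal is $\nu\oplus c$.

Conversely, suppose the removal is a BPA, and let $e$ satisfy (2). Applying (1) to $e$ and to $m$ shows that $Q_{e^{\downarrow t}}(\mathsf T)$ is $1$ if $\mathsf T$ lies in some $\mathsf T_i$, and $0$ otherwise. By maximality and Möbius inversion, $e^{\downarrow t}(\mathsf T_i)=1$. Hence $e$ is a positive multiple of a BPA.

For $y\in\mathsf T_i$, the equality $Q_{e^{\downarrow t}}(\{y\})=1$ now shows that $\mathsf T_i$ is the only set of positive $e^{\downarrow t}$-mass containing $y$. A state outside all the $\mathsf T_i$ lies in no such set. So the $\mathsf T_i$ are disjoint, and $e=\sum_i e_i$, where $e_i$ is a probability distribution on sets projecting onto $\mathsf T_i$.

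Draw one set from each $e_i$ independently. Take their union, and add the full section $\Omega_r$ over each state outside all the $\mathsf T_i$. The distribution $c$ of this set is a conditional, and $Q_c(\mathsf a)=Q_e(\mathsf a)$ whenever $\mathsf a^{\downarrow t}$ lies in some $\mathsf T_i$. Therefore $Q_m(\mathsf a)=Q_{m^{\downarrow t}}(\mathsf a^{\downarrow t})Q_c(\mathsf a)$ for all nonempty $\mathsf a$. ∎

## 4. Composition Operators

We use the operators of [7], describing f-composition in terms of random sets.

**Definition 4** *Let $m_1$ and $m_2$ be BPAs for $u$ and $q$, and put $t=u\cap q$ and $r=q\setminus u$.*

- *The d-composition $m_1\triangleright_d m_2$ is $m_1\oplus(m_2\ominus m_2^{\downarrow t})$. It is defined when the removal is a BPA and the combination exists.*
- *To obtain the f-composition $m_1\triangleright_f m_2$, draw $\mathsf a$ from $m_1$. If $\mathsf a^{\downarrow t}$ is focal for $m_2^{\downarrow t}$, join $\mathsf a$ with a set drawn from $m_2(\cdot\mid\mathsf a^{\downarrow t})$. Otherwise, take $\mathsf a\times\Omega_r$.*

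The f-composition always has $m_1$ as its marginal for $u$.

**Proposition 5** *In this notation, suppose $m_2=m_2^{\downarrow t}\oplus c$ for a conditional $c$.*

1. *If every focal element of $m_1^{\downarrow t}$ is focal for $m_2^{\downarrow t}$, then $m_1\triangleright_f m_2=m_1\oplus c$.*
2. *If $m_2\ominus m_2^{\downarrow t}$ is a BPA and every focal element of $m_1^{\downarrow t}$ is contained in one of $m_2^{\downarrow t}$, then $m_1\triangleright_d m_2=m_1\oplus c$.*

**Proof** In the first case, the set joined with $\mathsf a$ is distributed as $\mathsf a^{\downarrow t}\bowtie\mathbf C$, where $\mathbf C$ has distribution $c$. The join is then $\mathsf a\bowtie\mathbf C$.

In the second case, use Proposition 3. The projection of each focal element of $m_1$ lies in one $\mathsf T_i$ and misses the others. Hence $m_1\oplus\nu=m_1$. ∎

A *compositional model* is an expression $m_1\triangleright\dots\triangleright m_k$ with one of the two operators, evaluated from left to right. If $m_j$ is a BPA for $q_j$, we write
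$$u_j=q_1\cup\dots\cup q_j,\qquad t_j=q_j\cap u_{j-1},\qquad r_j=q_j\setminus u_{j-1}.$$
We can now answer the coincidence question of [7, Section 7].

**Proposition 6** *Let $d_j$ and $f_j$ be the d- and f-compositions of $m_1,\dots,m_j$, and assume $d_k$ is defined. Then $d_k=f_k$ if and only if, for every $j\ge2$, each focal element $\mathsf T$ of $f_{j-1}^{\downarrow t_j}$ satisfies*
$$m_j^{\downarrow t_j}(\mathsf T)>0\qquad\text{or}\qquad Q_{m_j}(\mathsf T\times\Omega_{r_j})=Q_{m_j^{\downarrow t_j}}(\mathsf T)>0.\tag{5}$$

**Proof** By Proposition 3, $m_j=m_j^{\downarrow t_j}\oplus c_j$ and $d_j=d_{j-1}\oplus\nu_j\oplus c_j$. Call a BPA *$j$-covered* if the projection to $t_j$ of each of its focal elements is contained in a focal element of $m_j^{\downarrow t_j}$.

First suppose that $d_{j-1}=f_{j-1}$ and that this BPA is $j$-covered. Then $d_j=f_{j-1}\oplus c_j$. Compare how $d_j$ and $f_j$ extend a focal element $\mathsf a$ with projection $\mathsf T$. If $\mathsf T$ is focal for $m_j^{\downarrow t_j}$, the extensions have the same distribution. Otherwise, $f_j$ produces $\mathsf a\times\Omega_{r_j}$, while $d_j$ produces it with probability
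$$Q_{c_j}(\mathsf T\times\Omega_{r_j})=Q_{m_j}(\mathsf T\times\Omega_{r_j})/Q_{m_j^{\downarrow t_j}}(\mathsf T).$$
So $d_j=f_j$ exactly when (5) holds at $j$. Since (5) implies that $f_{j-1}$ is $j$-covered, sufficiency follows by induction.

For necessity, observe that each focal element of $d_j$ is contained in one of $f_j$. Indeed, by induction it is contained in some $\mathsf a\bowtie\mathsf b$, with $\mathsf a$ focal for $f_{j-1}$ and $\mathsf b$ focal for $c_j$. Either this set or $\mathsf a\times\Omega_{r_j}$ is focal for $f_j$.

Now let $d_k=f_k$. This BPA is $j$-covered because $\nu_j$ is one of its factors. Hence its marginal $f_{j-1}$ is $j$-covered, and by the observation so is $d_{j-1}$. By Proposition 5, every d-composition in the sequence preserves its first marginal. Thus $d_j=d_k^{\downarrow u_j}=f_j$ for all $j$, and the first part of the proof gives (5). ∎

## 5. Directed Graphical Models

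Let $G$ be an acyclic directed graph on a set $V$ of variables. We write $Pa(X)$ for the parents of $X$, and $Fa(X)=Pa(X)\cup\{X\}$ for its family. The set $An(t)$ consists of $t$ and all its ancestors. A single node counts as a directed path.

**Definition 7** *A BPA $m$ for $V$ is a directed graphical model with graph $G$ if $m=\bigoplus_{X\in V}c_X$, where each $c_X$ is a conditional for $X$ given $Pa(X)$.*

The random set $\mathbf S$ of such a model is the join of independent sets $\mathbf B_X$ with distributions $c_X$. Repeated use of (3) shows that
$$\mathbf S^{\downarrow w}=\ \bowtie_{X\in w}\mathbf B_X\qquad\text{whenever }w=An(w).\tag{6}$$

The conditionals range over a product of simplices, and *almost all* refers to Lebesgue measure on this product. Every marginal mass is a polynomial in these parameters. Consequently, a polynomial identity between marginal masses that fails for one model fails for almost all. Also, $\Omega_V$ is focal for almost all models.

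The next assertion says exactly which BPAs, and hence which compositional models, are directed graphical models.

**Proposition 8** *Let $X_1,\dots,X_n$ be a topological ordering of $G$. A BPA $m$ is a directed graphical model with graph $G$ if and only if*
$$m=m^{\downarrow Fa(X_1)}\triangleright_f\dots\triangleright_f m^{\downarrow Fa(X_n)}\tag{7}$$
*and each $m^{\downarrow Fa(X_i)}$ splits at $Pa(X_i)$.*

**Proof** Put $w_i=\{X_1,\dots,X_i\}$. Since f-composition preserves its first marginal, (7) is equivalent to
$$m^{\downarrow w_i}=m^{\downarrow w_{i-1}}\triangleright_f m^{\downarrow Fa(X_i)}\quad\text{for all }i.\tag{8}$$
For a directed graphical model, (6) and (3) give
$$m^{\downarrow w_i}=m^{\downarrow w_{i-1}}\oplus c_{X_i},\qquad m^{\downarrow Fa(X_i)}=m^{\downarrow Pa(X_i)}\oplus c_{X_i}.$$
The second equality is the required splitting, and Proposition 5 turns the first into (8). Conversely, given conditionals satisfying the second equality, Proposition 5 turns (8) into the first. Induction then gives $m=\bigoplus_i c_{X_i}$. ∎

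For other sequences of marginals, we must know which marginals split. The answer is a form of the back-door condition from causal inference [15].

**Proposition 9** *Let $r,t\subseteq V$ be disjoint. If every directed path from $An(t)$ to $r$ contains a node of $t$, then $m^{\downarrow r\cup t}$ splits at $t$ for every model with graph $G$. Otherwise, it fails to split for almost all of them.*

**Proof** Let $w$ be the set of nodes from which a directed path avoiding $t$ leads to $r$. Then $r\subseteq w$, and all parents of nodes of $w$ lie in $w\cup t$. The hypothesis says that $w\cap An(t)=\emptyset$.

Let $\mathbf C$ be the join of $\Omega_t$ and the sets $\mathbf B_X$, $X\in w$. By (3), it projects onto $\Omega_t$. By (6), it is independent of $\mathbf S^{\downarrow An(t)}$, and $\mathbf S^{\downarrow An(t)\cup w}=\mathbf S^{\downarrow An(t)}\bowtie\mathbf C$. Projecting gives $\mathbf S^{\downarrow r\cup t}=\mathbf S^{\downarrow t}\bowtie\mathbf C^{\downarrow r\cup t}$, which is a splitting.

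If the hypothesis fails, there is a directed path $\pi$ from some $W\in An(t)$ to some $X\in r$ that avoids $t$. Shorten it so that $W$ is its only node in $An(t)$. Choose a directed path $\rho$ from $W$ that meets $t$ only in its last node $Y$. The two paths share only $W$.

Name two states of each variable $0$ and $1$, and consider the following model.

- $W$ has section $\{0\}$ or $\{1\}$ according to a fair coin, regardless of its parents.
- $Y$ has section $\{0\}$ if its predecessor on $\rho$ is $0$, and $\{0,1\}$ otherwise.
- Every other node of the two paths is $0$ if its predecessor is $0$, and $1$ otherwise.
- All remaining variables are $0$.

Let $y$ be the zero state of $t$. The two outcomes of the coin give different values $\mathsf T_0,\mathsf T_1$ of $\mathbf S^{\downarrow t}$, both containing $y$. They also give different sections $E_0,E_1$ of $\mathbf S^{\downarrow r\cup t}$ at $y$, since $X$ equals the coin.

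For an arbitrary model, put $p_i=\Pr(\mathbf S^{\downarrow t}=\mathsf T_i,\ \mathbf S^{\downarrow r\cup t}(y)=E_0)$. By Proposition 2, splitting implies
$$p_0\,m^{\downarrow t}(\mathsf T_1)=p_1\,m^{\downarrow t}(\mathsf T_0).$$
This polynomial identity fails in the model above, and hence in almost all models. ∎

We need three published results. For disjoint $r,s,t$, write $r\perp_f s\mid t$ if
$$m^{\downarrow r\cup s\cup t}=m^{\downarrow s\cup t}\triangleright_f m^{\downarrow r\cup t}.$$

- For every BPA, $\perp_f$ is a semigraphoid: it satisfies symmetry, decomposition, weak union, and contraction [9].
- Suppose that in a semigraphoid each node of $G$ is independent of its other predecessors in a topological ordering, given its parents. Then every d-separation statement of $G$ belongs to the semigraphoid [19].
- If $t$ does not d-separate $r$ from $s$, some binary Bayesian network with graph $G$ makes $r$ and $s$ conditionally dependent given $t$ [13].

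**Theorem 10** *Let $q_1,\dots,q_k$ be sets with union $V$. For a model $m$ with graph $G$, let $F(m)$ and $D(m)$ be the f- and d-compositions of $m^{\downarrow q_1},\dots,m^{\downarrow q_k}$. Consider the following conditions, each required for all $j\ge2$.*

- **(S)** *$t_j$ d-separates $r_j$ from $u_{j-1}\setminus t_j$.*
- **(B)** *Every directed path from $An(t_j)$ to $r_j$ contains a node of $t_j$.*

*Then:*

1. *If (S) holds, $F(m)=m$ for every model. If (S) fails, $F(m)\ne m$ for almost all models.*
2. *If (S) and (B) hold, $D(m)$ is defined exactly when the maximal focal elements of each $m^{\downarrow t_j}$ are pairwise disjoint, and then $D(m)=m$. This is the case for almost all models.*
3. *If (B) fails, $D(m)$ is undefined for almost all models. If (B) holds and (S) fails, $D(m)\ne m$ for almost all models.*

**Proof** *Statement 1.* As f-composition preserves its first marginal, $F(m)=m$ if and only if $r_j\perp_f(u_{j-1}\setminus t_j)\mid t_j$ for all $j$. By (8) and the first two quoted results, these relations follow from (S).

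Suppose (S) fails at $j$. The relation at $j$ implies the polynomial identities
$$m^{\downarrow u_j}(\{z\})\,m^{\downarrow t_j}(\{z^{\downarrow t_j}\})=m^{\downarrow u_{j-1}}(\{z^{\downarrow u_{j-1}}\})\,m^{\downarrow q_j}(\{z^{\downarrow q_j}\}),\qquad z\in\Omega_{u_j}.$$
A Bayesian network is a model with graph $G$: for each parent state, choose a singleton section independently according to the probability table. The third quoted result, with any extra states given probability zero, provides a model violating one of the identities. So almost all models violate it.

*Statement 2.* By Propositions 9 and 3, the removals are BPAs exactly under the stated condition. The condition holds whenever $\Omega_V$ is focal. Under it, Proposition 5 and Statement 1 give, for each $j$,
$$m^{\downarrow u_{j-1}}\triangleright_d m^{\downarrow q_j}=m^{\downarrow u_{j-1}}\triangleright_f m^{\downarrow q_j}=m^{\downarrow u_j}.$$

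*Statement 3.* The first claim follows from Propositions 9 and 3. For the second, assume that $\Omega_V$ is focal. Then each removal is a conditional, so each d-composition preserves its first marginal. If $D(m)=m$, the intermediate results are the marginals $m^{\downarrow u_j}$, and Proposition 5 gives $F(m)=m$. By Statement 1, this happens only on a null set. ∎

The families of $G$, in topological order, satisfy (S) and (B). Thus, Statement 2 contains the second equality of [7, Proposition 10], together with the hypothesis it needs. That hypothesis is not automatic.

**Example 2** In the graph $Y\to X$, let the prior of $Y$ have focal elements $\{1,2\}$ and $\{2,3\}$, and let the conditional be vacuous. The removal $m\ominus m^{\downarrow Y}$ assigns $1$ to each of $\{1,2\}\times\Omega_X$ and $\{2,3\}\times\Omega_X$, and $-1$ to $\{2\}\times\Omega_X$. The d-composition of the family marginals is therefore undefined.

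The conversion to a decomposable model in [7, Proposition 12] assumes that all d-compositions exist. For directed models, f-composition removes this proviso.

**Corollary 11** *Let $q_1,\dots,q_k$ be the cliques of a triangulation of the moral graph of $G$, ordered to meet the running intersection property (RIP). Then $F(m)=m$ for every model with graph $G$.*

**Proof** By the junction tree property, $t_j$ separates $r_j$ from $u_{j-1}\setminus t_j$ in the triangulated graph, and hence in the moral graph. This implies (S). ∎

**Example 3** The moral graph of $X_1\to X_2\to X_3\leftarrow X_4\leftarrow X_5$ has cliques $\{X_1,X_2\}$, $\{X_2,X_3,X_4\}$, and $\{X_4,X_5\}$. In every RIP ordering, an outer clique follows the middle one, which violates (B). For almost all models, the d-composition of the clique marginals is thus undefined in every RIP ordering. Their f-composition always recovers the model.

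Another consequence is that distinct graphs are never equivalent, in contrast to Bayesian networks.

**Corollary 12** *For almost all models $m$ with graph $G$, the acyclic directed graphs on $V$ that represent $m$ are exactly those containing every arrow of $G$.*

**Proof** Added arrows are accommodated by extending the conditionals vacuously. Conversely, assume $\Omega_V$ is focal and $m$ avoids the finitely many null sets that Theorem 10 associates with the family sequences of graphs on $V$.

If $H$ represents $m$, then $D(m)=m$ for a family sequence of $H$. This sequence therefore satisfies (S) and (B) in $G$. Let $X\to Y$ be an arrow of $G$. Adjacent nodes are never d-separated, so by (S) the earlier of $X,Y$ is a parent of the later in $H$. By (B), the earlier one cannot be $Y$. ∎

## 6. Recognition of Directed Graphical Models

The input of the *recognition problem* is a compositional model. Its state spaces and the focal elements of its factors are listed explicitly, and its masses are rational. The question is whether the composition is defined and is a directed graphical model for some graph on the same variables.

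We reduce from *succinct 3-colorability*, which is NEXP-complete [14]. An instance is a Boolean circuit $K$ computing the adjacency relation of a graph on $\{0,1\}^p$, and the question is whether this graph is 3-colorable. We first restate it in a form that a chain of small factors can express.

Fix a deterministic one-tape Turing machine that evaluates $K(v_1,v_2)$, with $K$ on its work track and $v_1,v_2$ in the first $p$ cells of two read-only tracks. It uses only the first $N$ cells, where $N$ is polynomial in the size of $K$. It accepts by halting in an accepting state on the first cell.

Configurations are strings $\alpha\in\Sigma^N$ over a fixed alphabet. In one step, the $l$-th letter is rewritten as a function of the *window* $w_l(\alpha)=(\alpha_{l-1},\alpha_l,\alpha_{l+1})$, with end markers in positions $0$ and $N+1$. Extend this rule to all windows so that it changes neither the read-only tracks nor a letter carrying the accepting state. This defines $\delta:\Sigma^N\to\Sigma^N$.

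A string is *accepting* if its first letter carries the accepting state. Let $\sigma(v_1,v_2)$ be the initial configuration. Its $l$-th letter depends only on $K$, on $l$, and, for $l\le p$, on the $l$-th bits of $v_1,v_2$. Its $\delta$-orbit contains an accepting string if and only if $v_1,v_2$ are adjacent.

Take seven *labels*, $\Lambda=\{O,A_1,B_1,C_1,A_2,B_2,C_2\}$. Table 1 lists nine *tests*. Each test $\tau=(h,h')$ has a relation $R_\tau$ and a requirement on two colors. Different tests have different unordered pairs of labels.

**Table 1:** The tests, for $i=1,2$.

| $\tau$ | Pairs in $R_\tau$ | Colors must be |
|---|---|---|
| $(O,A_i)$ | $(\sigma(v_i,v_i),\sigma(v_1,v_2))$ for all $v_1,v_2$ | equal |
| $(A_i,B_i)$ and $(B_i,C_i)$ | $(\alpha,\alpha)$ for all $\alpha$ | equal |
| $(C_i,A_i)$ | $(\alpha,\delta(\alpha))$ for all $\alpha$ | equal |
| $(A_1,A_2)$ | $(\alpha,\alpha)$ for accepting $\alpha$ | different |

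A map $\chi:\Lambda\times\Sigma^N\to\{1,2,3\}$ is *valid* if $\chi(h,\alpha)$ and $\chi(h',\alpha')$ meet the requirement for every test $\tau=(h,h')$ and every $(\alpha,\alpha')\in R_\tau$.

**Proposition 13** *A valid map exists if and only if the graph of $K$ is 3-colorable.*

**Proof** Given a valid $\chi$, put $\kappa(v)=\chi(O,\sigma(v,v))$. The equality tests give $\chi(A_i,\alpha)=\kappa(v_i)$ for every $\alpha$ in the orbit of $\sigma(v_1,v_2)$. For adjacent vertices, the orbit contains an accepting string, so $\kappa(v_1)\ne\kappa(v_2)$.

Conversely, let $\kappa$ be a proper coloring. Put $\chi(O,\sigma(v,v))=\kappa(v)$, and choose the other values for $O$ arbitrarily. For $h\in\{A_i,B_i,C_i\}$, put $\chi(h,\alpha)=\kappa(v_i)$ if the orbit of $\alpha$ meets the orbit of some $\sigma(v_1,v_2)$, and $\chi(h,\alpha)=i$ otherwise. The read-only tracks make $(v_1,v_2)$ unique.

These values are invariant under $\delta$, so all equality tests hold. If an accepting string falls under the first case, then $v_1,v_2$ are adjacent, because $\delta$ preserves acceptance. Its two colors then differ. In the second case they are $1$ and $2$. ∎

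Each $R_\tau$ is defined by conditions on windows. That is, one can compute in polynomial time nonempty sets $R_{\tau,l}$ of pairs of $l$-th windows such that
$$(\alpha,\alpha')\in R_\tau\iff(w_l(\alpha),w_l(\alpha'))\in R_{\tau,l}\ \text{ for }l=1,\dots,N.\tag{9}$$

**Theorem 14** *For either composition operator, the recognition problem is NEXP-complete. It remains NEXP-hard when all state spaces are bounded by an absolute constant and the factors are defined for*
$$\{Y_0\},\ \{Y_0,Y_1\},\ \dots,\ \{Y_{N-1},Y_N\},\ \{Y_N,P,X\}.$$
*For such inputs, it is NEXP-hard even to distinguish directed graphical models from BPAs whose family of focal elements is not that of any directed graphical model.*

**Proof** *Membership.* For a d-compositional input, check the disjointness condition of Proposition 3. Then guess and verify a conditional splitting each factor, of the size given by the remark after Proposition 2. This yields the removals.

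For either operator, each composition multiplies the number of focal elements by at most a polynomial in the input length. Each focal element has at most exponentially many states. Before normalization, all masses have a common denominator of polynomial length. So the joint BPA $m$ can be listed, and total conflict detected, in exponential time.

Now guess a graph and its conditionals, and check that they combine to $m$. By the proof of Proposition 8, if $m$ is a model with that graph, any conditionals splitting its family marginals will do. By the same remark, they can be chosen of at most exponential size.

*Construction.* Let $Y_0$ take values in $\Lambda$. For $1\le l\le N$, a state of $Y_l$ is either a pair (label, window) or the symbol $\bot$. Let $\Omega_P=\Lambda\cup\{\bot\}$ and $\Omega_X=\{1,2,3\}$. We describe the factors by random choices.

- For $m_0$, choose a test $(h,h')$ uniformly and take the set $\{h,h'\}$.
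- For $m_l$, $1\le l\le N$, choose uniformly a triple $(\tau,w,w')$ with $\tau=(h,h')$ and $(w,w')\in R_{\tau,l}$. Map a state of $Y_{l-1}$ with label $h$ to $(h,w)$, and one with label $h'$ to $(h',w')$. For $l\ge2$, do so only if the last two letters of the old window are the first two letters of the new one. Map all other states to $\bot$.
- For $m_{N+1}$, choose a test $(h,h')$ uniformly. Then choose colors $(x,x')$ uniformly among the pairs meeting its requirement. A state of $Y_N$ gets the section $\{(h,x)\}$ if its label is $h$, and $\{(h',x')\}$ if its label is $h'$. Every other state gets $\{\bot\}\times\Omega_X$.

Each factor after $m_0$ is a conditional given the preceding $Y$-variable. Hence
$$m:=m_0\oplus\dots\oplus m_{N+1}=m_0\triangleright_d\dots\triangleright_d m_{N+1}.$$
By (3) and Proposition 5, $m$ is also the f-composition of its marginals for the same sets. These marginals are $m_0$ and $m^{\downarrow Y_{l-1}}\oplus m_l$ for $1\le l\le N+1$, which can be computed successively in polynomial time. So the reduction is polynomial for both operators.

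Put $z=\{Y_0,\dots,Y_N,P\}$. The set $\mathbf S^{\downarrow z}$ always consists of two states, one for each initial label. We call them *trajectories*. A trajectory is *live* if $P\ne\bot$, and *dead* otherwise. A live trajectory has the form
$$\zeta(h,\alpha)=\big(h,(h,w_1(\alpha)),\dots,(h,w_N(\alpha)),h\big)$$
for a unique $(h,\alpha)$. The construction has two properties.

**(a)** The pairs of live trajectories having positive probability are exactly the pairs $\{\zeta(h,\alpha),\zeta(h',\alpha')\}$ with $\tau=(h,h')$ a test and $(\alpha,\alpha')\in R_\tau$. Indeed, both trajectories survive only if every factor chooses the initial test, and then (9) applies.

**(b)** Given $\mathbf S^{\downarrow z}$, a dead trajectory has section $\Omega_X$. A single live trajectory has one uniformly distributed color. Two live trajectories have a uniformly distributed pair of colors meeting their test. This holds because the choice of $(x,x')$ does not affect the trajectories, and each of $x,x'$ is uniform for every test.

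*A valid map gives a directed graphical model.* Let $\chi$ be valid. Choose a permutation $\pi$ of the colors uniformly, as in the zero-knowledge protocol of [4]. Assign the section $\{\pi(\chi(h,\alpha))\}$ to $\zeta(h,\alpha)$, and $\Omega_X$ to all other states of $z$. This defines a conditional $c$ for $X$ given $z$.

The permutations act transitively on colors, on equal pairs, and on ordered unequal pairs. So (a), (b), and Proposition 2 give $m=m^{\downarrow z}\oplus c$. Moreover,
$$m^{\downarrow z}=m_0\oplus\dots\oplus m_N\oplus m_{N+1}^{\downarrow\{Y_N,P\}}.$$
Thus $m$ is a directed graphical model on the path $Y_0\to\dots\to Y_N\to P$, with all these nodes as parents of $X$.

*A directed graphical model gives a valid map.* Let $m'$ be a directed graphical model, with any graph, having the same focal elements as $m$. Corresponding marginals of $m$ and $m'$ then have the same focal elements. Fix a topological ordering for $m'$. By (6), the marginal of $m'$ for any variable and its predecessors splits at the predecessors.

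We first show that $P$ precedes $X$. Suppose not. Let $t\ni X$ be the set of predecessors of $P$, and let $c$ be a conditional splitting $m'^{\downarrow t\cup\{P\}}$ at $t$. Fix choices for $m_0,\dots,m_N$ under which two trajectories with labels $A_1,B_1$ reach $Y_N$ without taking the value $\bot$. Complete them in two ways:

- by the test $(A_1,B_1)$ with colors $(1,1)$;
- by the test $(A_2,B_2)$.

Let $\mathsf T$ and $\mathsf T'$ be the resulting projections to $t$. In the second outcome both trajectories are dead and carry all three colors, so $\mathsf T\subseteq\mathsf T'$.

The set $\mathsf T'\times\{\bot\}$ is focal for $m^{\downarrow t\cup\{P\}}$. By Proposition 2, some focal element of $c$ has section $\{\bot\}$ throughout $\mathsf T'$. By the same proposition, $\mathsf T\times\{\bot\}$ is also focal. This set has $P=\bot$ and only one value of $X$, contradicting (b).

Now let $t\ni P$ be the set of predecessors of $X$. Fix a focal element $\mathsf b$ of a conditional splitting $m'^{\downarrow t\cup\{X\}}$ at $t$, and put
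$$\chi(h,\alpha)=\min\mathsf b\big(\zeta(h,\alpha)^{\downarrow t}\big).$$
Take a test $\tau=(h,h')$ and $(\alpha,\alpha')\in R_\tau$. By (a), the set $\mathsf T=\{\zeta(h,\alpha),\zeta(h',\alpha')\}^{\downarrow t}$ is focal for $m^{\downarrow t}$. Hence $\mathsf T\bowtie\mathsf b$ is focal for $m^{\downarrow t\cup\{X\}}$. Its projection to $P$ is $\{h,h'\}$, so it comes from two live trajectories with test $\tau$. By (b), its two sections are single colors meeting the requirement of $\tau$. Thus $\chi$ is valid.

Together with Proposition 13, the last two steps prove all the hardness claims. ∎

Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [17], the following consequence needs no complexity assumption.

**Corollary 15** *For either operator, the recognition problem is not in NP, even for the inputs of Theorem 14. In particular, it has no polynomial-time algorithm.*

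## 7. Summary, Conclusions, and Open Problems

When directed graphical models are reassembled from their marginals, f-composition works under the same graphical condition as in probability theory. For almost all models, d-composition also requires the back-door condition (B). In the other direction, Proposition 8 gives an exact criterion, and Theorem 14 shows that no equivalent criterion can be tested efficiently. The hard d-compositional instances differ from directed graphical models only in that their last conditional introduces two variables instead of one.

Three questions remain open.

- The state spaces in Theorem 14 are bounded but large. Does the theorem hold for binary variables?
- In our construction, a violated test may carry exponentially small mass. How hard is it to approximate, within a constant, the total variation distance to the nearest directed graphical model?
- Following [7], we did not admit removals with negative masses. What replaces Proposition 6 when they are admitted?
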